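# The Price of Unknown Node-Specific Noise: Multiscale Convolutional Rank Regression over Decentralized Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies $s$-sparse regression in $p$ dimensions over a decentralized network in which each of $m$ nodes has its own unknown intercept and its own unknown error law. We propose a polynomial-time multiscale convolution rank estimator and bound its error by an explicit function of the quantile gaps of the $m$ laws. For a class containing all log-concave laws and the Student and Pareto families, 30 observations per node suffice, however large the network. For arbitrary laws, $O(\log m)$ observations suffice. We then determine the price of not knowing the laws. Under Gaussian design, the worst-case ratio between the error of our estimator and that of a centralized oracle given all $m$ laws is of order $\sqrt{\log(e+m/d)}$, where $d=s\log(ep/s)$. No estimator has a ratio of smaller order. The resulting rates can be faster than the usual root-$N$ rate by the square root of the local sample size.

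## 1 Introduction

Hospitals, laboratories and sensors often measure the same relationship with different instruments. Their errors differ in location, scale and shape: one site has Gaussian noise, another has Cauchy tails, and a third has rounding errors or one-sided delays. Decentralized methods such as consensus ADMM (Shi et al., 2014) let such sites fit a common model by exchanging messages with their neighbors.

Rank regression (Jaeckel, 1972) suits this setting because it needs no moments and ignores the location of the errors. Zhou et al. (2024) smoothed its loss by convolution, obtaining convolution rank regression (CRR), and Zhang et al. (2026) developed a distributed version. Li et al. (2026), the starting point of this paper, placed CRR on a decentralized network by comparing residuals only within nodes. They state an error bound with leading term $\sqrt{s\log N/N}$, where $N$ is the total sample size. In their simulations they assign different error laws to different nodes and use pooled CRR as the benchmark. Yang et al. (2026) obtain a similar rate for decentralized quantile regression. These works leave open how much information a heterogeneous network contains, and how much of it can be used when the error laws are unknown.

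For a single error law, adaptation is well studied. Classical results include van Eeden (1970) and Stone (1975), and Tu et al. (2026) treat rank regression with general scores. Nonregular errors permit rates faster than root-$N$ (Baraud et al., 2017; Yi and Neykov, 2021; Kao et al., 2024). In location estimation, Compton and Valiant (2025) nearly attain the known-law rate for centered mixtures of symmetric log-concave laws, and show that this is impossible for general symmetric unimodal laws. Wang and Gao (2026) express the rate for symmetric log-concave laws through dyadic quantile gaps. Compton and Schramm (2026) give a polynomial-time adaptive regression estimator for symmetric log-concave errors, and also study unknown heteroskedasticity.

A network poses a different problem, of the type introduced by Neyman and Scott (1948). There are $m$ infinite-dimensional nuisance parameters, and each is seen through only $n$ observations. When $n$ is bounded, none of them can be estimated consistently. The target accuracy is also far finer than anything a single node can detect.

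This paper solves the problem up to constants. We give a decentralized estimator with an explicit error bound $r_*$ (Theorem 1). We show that an oracle given every error law, but not the intercepts, cannot improve on $r_*$ by more than a factor of order $\sqrt{\log(e+m/d)}$ (Theorem 2). Finally, we show that every estimator which is not given the laws loses this factor on some network (Theorem 3). The explanation is that a node can learn its own law, to within constant factors, down to the quantile level $1/n$. Information beyond that level typically rests on one extreme observation, and the unknown intercept absorbs that observation.

Section 2 describes the model and the algorithm. Section 3 states the theoretical results, Section 4 evaluates the rate in examples, and Section 5 concludes. The proofs are in the Appendix.

## 2 Decentralized multiscale convolutional rank regression

### 2.1 Notation and definitions

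We write $\|\cdot\|$ for the Euclidean norm and $\mathbf v_J$ for the vector obtained from $\mathbf v$ by zeroing the entries outside $J$. The length of an interval $W$ is $|W|$, and $a_\pm=\max(\pm a,0)$. Positive constants $c,C$ may change from line to line and never depend on $m$, $n_l$, $p$, $s$ or $R$. The relation $a\asymp b$ means $cb\le a\le Cb$. Throughout,
$$d=s\log(ep/s).$$

### 2.2 Distributed data and decentralized network

The nodes $l=1,\dots,m$ form a connected graph of diameter $D$. Node $l$ observes
$$y_{li}=\alpha_l+\mathbf x_{li}^\top\boldsymbol\beta^*+\epsilon_{li},\qquad i=1,\dots,n_l,$$
and $N=\sum_l n_l$. All covariate vectors and errors are independent. Within node $l$, the covariates share one law and the errors share a law $F_l$. The intercepts and the laws are unknown and unrelated across nodes. The vector $\boldsymbol\beta^*\in\mathbb R^p$ has at most $s$ nonzero entries and norm at most $R$, where $1\le s\le p$ and $R$ are given.

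### 2.3 Multiscale convolution rank scores

Fix an integer $k_0\ge3$ with $n_l\ge10k_0$ for all $l$, and put
$$\nu_l=\lfloor n_l/2\rfloor,\qquad \mathcal K_l=\{k_0,2k_0,4k_0,\dots\}\cap[1,\nu_l/5].$$
We omit the node index when no confusion can arise.

Given $\boldsymbol\beta$ and a bandwidth $h$, a node draws independent standard Laplace variables $\xi_i$ and forms
$$Z_i=y_i-\mathbf x_i^\top\boldsymbol\beta+h\xi_i .$$
This convolves the residual law with a kernel, a randomized counterpart of the smoothing in CRR. The first $\nu$ residuals form a *reference sample*, with order statistics $Z_{(1)}<\dots<Z_{(\nu)}$. Each $k\in\mathcal K_l$ gives a lower and an upper *window*,
$$[Z_{(k)}-h,\ Z_{(2k)}]\qquad\text{and}\qquad[Z_{(\nu+1-2k)},\ Z_{(\nu+1-k)}+h].$$
A window $W$ has weight $\omega=h/|W|\in(0,1]$. For each $j\ge0$, among the windows with weight in $(2^{-j-1},2^{-j}]$, the node keeps one with the largest $k$. Its score function is
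$$\psi_l(t)=\frac1h\sum_{\text{kept upper}}\omega^2\,|W\cap(-\infty,t]|-\frac1h\sum_{\text{kept lower}}\omega^2\,|W\cap[t,\infty)|. \tag{1}$$
It then takes $\lfloor\nu/2\rfloor$ fixed disjoint pairs from its remaining observations and computes
$$\mathbf S_l(\boldsymbol\beta,h)=\sum_{\text{pairs }(i,j)}(\mathbf x_i-\mathbf x_j)\{\psi_l(Z_i)-\psi_l(Z_j)\}. \tag{2}$$
This vector does not depend on $\alpha_l$. Estimating scores on a subsample goes back to van Eeden (1970), and dyadic gaps are central in Wang and Gao (2026).

### 2.4 Decentralized optimization

**Algorithm 1.** *Input:* $s$, $R$, a step size $\eta\le1/4$ and an iteration count $T$. Put
$$\kappa=\eta^2/8,\qquad q=\min\{p,\lceil2s/\kappa^2\rceil\},\qquad h_t=R(1-\kappa)^t,\qquad\boldsymbol\beta_0=\mathbf 0.$$
For $t=0,\dots,T-1$, every node does the following.

1. Compute $\mathbf S_l(\boldsymbol\beta_t,h_t)$, and obtain $\mathbf S=\sum_l\mathbf S_l$ by passing partial sums along a spanning tree.
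2. Let $J$ be the union of $\operatorname{supp}(\boldsymbol\beta_t)$ and the indices of the $q$ largest $|S_j|$.
3. Set $\mathbf v=\boldsymbol\beta_t+\eta h_t\mathbf S_J/\|\mathbf S_J\|$, with $\mathbf 0/0=\mathbf 0$.
4. Keep the $q$ entries of $\mathbf v$ of largest magnitude and set the rest to zero. Round each to the nearest multiple of $\kappa h_{t+1}/\sqrt q$, giving $\boldsymbol\beta_{t+1}$.

Ties are broken by a fixed rule, so all nodes hold the same iterate. With a breadth-first tree, an iteration takes at most $2D$ communication rounds and sends one vector each way along each tree edge. The enlarged sparsity level follows Jain et al. (2014). Rounding lets us reuse the data by counting the possible iterates, in the spirit of Dwork et al. (2015).

## 3 Theoretical properties

**Assumption 1.** For every node and every unit vector $\mathbf v$,
$$\operatorname{Var}(\mathbf v^\top\mathbf x)\ge1,\qquad \mathbb E\exp\big[\{\mathbf v^\top(\mathbf x-\mathbb E\mathbf x)\}^2/K^2\big]\le2.$$

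**Assumption 2.** There is $A\ge2$ such that each $F=F_l$ has a density $f$ that is positive and locally absolutely continuous on $\{0<F<1\}$, and

(i) $F(1-F)|f'|\le Af^2$ almost everywhere on this interval;

(ii) $f(t)\le Af(t')$ whenever $t'$ lies between $t$ and the median.

Assumption 1 allows the covariate means and covariances to vary across nodes. Condition (i) is that of Csörgő and Révész (1978), and condition (ii) excludes poles. Every log-concave law satisfies both with $A=2$, because $f\circ F^{-1}$ is concave. Student, Pareto and lognormal laws and finite normal mixtures satisfy them for some $A$. Neither symmetry nor any moment is required.

Let $Q_l$ be the quantile function of $F_l$. For $k\in\mathcal K_l$, define
$$\Delta^-_{lk}=Q_l(4k/\nu_l)-Q_l\big(k/(8\nu_l)\big),$$
and let $\Delta^+_{lk}$ be the same quantity for the law of $-\epsilon_{li}$. We measure the information in the network at resolution $h$, and the resulting rate, by
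$$\Phi(h)=\sum_{l=1}^m\Phi_l(h),\qquad\Phi_l(h)=\sum_{k\in\mathcal K_l}\sum_\pm\frac{k\,h^2}{(h+\Delta_{lk}^\pm)^2},\qquad r_*=\inf\{h>0:\Phi(h)\ge C_0d\}.$$

**Theorem 1 (Error bound).** *Let Assumption 1 hold, and suppose that either*

*(a) Assumption 2 holds and $k_0=3$, or*

*(b) the laws $F_l$ are arbitrary and $k_0\ge\max(3,\log m)$.*

*There is $\eta_0>0$, depending only on $K$ and, in case (a), on $A$, with the following property. Fix $\eta\le\eta_0$ and a sufficiently large constant $C_0$. If $r=\max(r_*,h_T)\le R$, then*
$$\|\boldsymbol\beta_T-\boldsymbol\beta^*\|\le(1+\kappa^{-1})\,r$$
*with probability at least $1-\log(eR/r)\,e^{-3d}$.*

From now on $\eta$ and $C_0$ are fixed. The algorithm does not use $r_*$. It reaches that accuracy in $O(D\log(eR/r_*))$ rounds, and further iterations do no harm. Case (a) needs only $n_l\ge30$, with no restriction on $m$ or on the ratios of the noise scales.

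The comparison with an oracle uses one more condition.

**Assumption 3.** Each $f_l$ is at most $1$ at its median, $r_*\le1/4$ and $R\ge1$.

The first requirement is a choice of units. The second says that the final error is below the noise level of every node. It holds whenever $\sum_ln_lf_l\{Q_l(1/2)\}^2\ge Cd$.

**Theorem 2 (Oracle lower bound).** *Let $\mathbf x_{li}\sim\mathcal N(\mathbf 0,\mathbf I_p)$ and $k_0=3$, and let Assumptions 2 and 3 hold.*

*(a) Every estimator $\hat{\boldsymbol\beta}$, even one that is given all the raw data and $F_1,\dots,F_m$, satisfies*
$$\sup_{\boldsymbol\alpha,\boldsymbol\beta^*}\mathbb P\left\{\|\hat{\boldsymbol\beta}-\boldsymbol\beta^*\|\ge\frac{c\,r_*}{\sqrt{\log(e+m/d)}}\right\}\ge\frac14 .$$

*(b) There are laws $\tilde F_l$, satisfying Assumption 2 and equal to $F_l$ between $Q_l(1/n_l)$ and $Q_l(1-1/n_l)$, under which the same bound holds without the logarithm, even if the intercepts are known.*

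Part (a) holds for each individual network. Part (b) shows that any gain over $r_*$ must rely on knowing the laws in a region where each node has two observations on average. The next theorem shows that such knowledge can be worth the full logarithm.

**Theorem 3 (The logarithm is necessary).** *Let $\mathbf x_{li}\sim\mathcal N(\mathbf 0,\mathbf I_p)$, $n_l=n\ge30$, $R\ge1$ and $m\ge Cd$. Let $F_l$ be uniform on $[0,\theta_l]$ with $\theta_l\in[1,2]$, and put $r^\circ=n^{-1}\sqrt{d/m}$.*

*(a) Every estimator that is not given $\boldsymbol\theta$ satisfies*
$$\sup_{\boldsymbol\theta,\boldsymbol\alpha,\boldsymbol\beta^*}\mathbb P\{\|\hat{\boldsymbol\beta}-\boldsymbol\beta^*\|\ge cr^\circ\}\ge1/4.$$

*(b) If each node knows its own $\theta_l$, a variant of Algorithm 1 has error at most $Cr^\circ/\sqrt{\log(m/d)}$ with probability at least $1-\log(eRN)e^{-3d}$.*

For $\mathbf F=(F_1,\dots,F_m)$, let $\operatorname{err}(\hat{\boldsymbol\beta},\mathbf F)$ be the infimum of the $r$ such that $\mathbb P\{\|\hat{\boldsymbol\beta}-\boldsymbol\beta^*\|>r\}\le1/5$ for all $\boldsymbol\alpha$ and $\boldsymbol\beta^*$. The oracle error $\operatorname{err}^*(\mathbf F)$ is the infimum of this quantity over all estimators.

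**Corollary 1 (Price of adaptation).** *Let $\mathbf x_{li}\sim\mathcal N(\mathbf 0,\mathbf I_p)$, $k_0=3$, $n_l=n\ge30$, $R\ge 1$, $N\ge Cd$ and $\log(eRN)\le e^d$. Let $\mathcal F$ be the set of all $\mathbf F$ satisfying Assumptions 2 and 3. Then*
$$\inf_{\hat{\boldsymbol\beta}}\ \sup_{\mathbf F\in\mathcal F}\ \frac{\operatorname{err}(\hat{\boldsymbol\beta},\mathbf F)}{\operatorname{err}^*(\mathbf F)}\ \asymp\ \sqrt{\log(e+m/d)},$$
*with constants depending only on $A$. Algorithm 1 with $T=\lceil\kappa^{-1}\log(RN)\rceil$ attains this order.*

The price does not depend on the local sample size. It stays bounded exactly when the number of nodes is $O(s\log(ep/s))$. Since $e^d\ge ep$, the condition on $RN$ is mild in high dimensions.

## 4 Examples

Let $n_l=n$ and $N\ge Cd$, and let the laws have fixed shapes and scales of order one. Formula (3) in the Appendix gives the following orders for $h\le1$.

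| Error laws | $\Phi_l(h)$ | $r_*$ |
|---|---|---|
| Normal, $t(2)$, Cauchy | $nh^2$ | $\sqrt{d/N}$ |
| Uniform, exponential, Pareto | $\min(n^2h^2,\,nh)$ | $\sqrt{d(m+d)}/N$ |
| Gamma with shape $a\in(1,2)$ | $\min(n^{2/a}h^2,\,nh^a)$ | $n^{-1/a}\sqrt{d/m}+(d/N)^{1/a}$ |

**Effect of heterogeneity.** Suppose that $m_1\ge Cd$ nodes have laws from the second row and the others have laws from the first. Then $r_*\asymp\sqrt{d/(N+m_1n^2)}$. A fraction $1/n$ of the nodes can therefore carry as much information as all the rest, and the algorithm need not be told which nodes they are.

**Effect of the intercepts.** Suppose that all nodes share one uniform law and $m\ge d$. With a common intercept, the data can be pooled into one node, and Theorem 1 gives error $O(d/N)$. With separate intercepts, Theorem 2 forces an error of order at least $\sqrt{dm/\log(e+m/d)}/N$, even if the law is known. The $m$ scalar nuisance parameters thus cost a polynomial factor, after which the $m$ unknown densities cost only a logarithmic one.

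**Arbitrary laws.** In case (b) of Theorem 1, the largest window alone gives
$$r_*\le C\sqrt{d/N}\,\max_l\{Q_l(4/5)-Q_l(1/80)\}.$$
The usual rate is therefore retained without any density assumption.

## 5 Conclusion

A decentralized network can use the individual shapes of its nodes' error laws without estimating any of them consistently. The attainable rate is governed by their quantile gaps, and the price of not knowing the laws is of order $\sqrt{\log(e+m/d)}$. Our analysis requires random covariates independent of the errors, and the lower bounds use Gaussian covariates. The constants, including the local sample size 30, have not been optimized. Fixed designs and error densities with poles are natural next cases for the oracle comparison.

## Appendix

### A. Two consequences of Assumption 2

Fix a node, let $k_0=3$, and define the local scale
$$\sigma(u)=\frac{u(1-u)}{f(Q(u))}=\frac{\mathrm dQ(u)}{\mathrm d\operatorname{logit}u}.$$
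By (i), $\log\sigma$ is $(A+1)$-Lipschitz as a function of $\operatorname{logit}u$. Hence $\Delta_k^-\asymp\sigma(k/\nu)$ and $\Delta_k^+\asymp\sigma(1-k/\nu)$. The points $k/\nu$ form a dyadic grid from $3/\nu$ to a value in $(1/10,1/5]$, so
$$\Phi_l(h)\asymp n\int_{1/n}^{1-1/n}\min\{1,h^2/\sigma(u)^2\}\,\mathrm du. \tag{3}$$
By (ii),
$$\sigma(u)\ge\frac{u}{Av}\,\sigma(v)\qquad(0<u\le v\le1/2), \tag{4}$$
and the symmetric statement holds in the upper half.

### B. Proof of Theorem 1

Fix $h$ and a nonrandom $\boldsymbol\beta$ such that $\mathbf w=\boldsymbol\beta^*-\boldsymbol\beta$ has $\|\mathbf w\|\le h$. Statistic (2) is unchanged by a common shift of a node's residuals or covariates. We may therefore assume that $\mathbb E\mathbf x=\mathbf 0$ and that a generic residual is
$$Z=\epsilon+\zeta,\qquad\zeta=h\xi+\mathbf x^\top\mathbf w .$$
Its distribution function $H$ is continuous and strictly increasing.

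Put $Z^\circ=\epsilon+h\xi$. The logarithm of the density of $h\xi$ is $1/h$-Lipschitz, so every $\varphi\ge0$ satisfies
$$e^{-|a|/h}\,\mathbb E\varphi(Z^\circ)\le\mathbb E\varphi(Z^\circ+a)\le e^{|a|/h}\,\mathbb E\varphi(Z^\circ). \tag{5}$$
Since $\mathbb Ee^{|\mathbf x^\top\mathbf w|/h}\le C$, it follows that $\mathbb E\varphi(Z)\asymp\mathbb E\varphi(Z^\circ)$. Likewise, the density of $\zeta$ is within constant factors of that of $h\xi$.

For a nondecreasing Lipschitz score $\psi_l$ determined by the reference sample, define
$$G_l=\nu h\int\psi_l'\,\mathrm dH,\qquad V_l=G_l+\nu\int\psi_l^2\,\mathrm dH,\qquad G=\sum_lG_l,\qquad V=\sum_lV_l .$$
The constants in Lemmas 1 and 2 do not depend on $\eta$.

**Lemma 1.** *Suppose that $|\psi_l|\le2$. Conditionally on the reference sample, for every unit vector $\mathbf u$ and every $|\lambda|\le1$,*
$$\mathbb E\langle\mathbf S_l,\mathbf w\rangle\ge cG_l\|\mathbf w\|^2/h,\qquad|\mathbb E\langle\mathbf S_l,\mathbf u\rangle|\le CG_l,\qquad\log\mathbb Ee^{\lambda\langle\mathbf S_l-\mathbb E\mathbf S_l,\mathbf u\rangle}\le C\lambda^2V_l .$$

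*Proof.* Because $\mathbf x$ is centered and independent of $Z^\circ$, one term of (2) has mean
$$2\,\mathbb E[\mathbf x\{\psi_l(Z)-\psi_l(Z^\circ)\}]=2\,\mathbb E[\mathbf x\mathbf x^\top\mathbf w\,\mu(\mathbf x^\top\mathbf w)],\qquad\mu(a)=\int_0^1\mathbb E\psi_l'(Z^\circ+ta)\,\mathrm dt .$$
By (5), $ce^{-|a|/h}G_l\le\nu h\mu(a)\le Ce^{|a|/h}G_l$. The upper bound and Assumption 1 give the second claim. With $a=\mathbf x^\top\mathbf w$, the first claim follows from
$$\mathbb E[a^2e^{-|a|/h}]\ge(\mathbb Ea^2)^2/\mathbb E[a^2e^{|a|/h}]\ge c\|\mathbf w\|^2.$$

Let $X$ be the inner product of one term of (2) with $\mathbf u$, and let $b=\mathbf u^\top(\mathbf x_i-\mathbf x_j)$. Then
$$X^2e^{|X|}\le2b^2e^{4|b|}\{\psi_l(Z_i)^2+\psi_l(Z_j)^2\}.$$
Conditioning on the covariates and using (5) gives $\mathbb E[X^2e^{|X|}]\le CV_l/\nu$. The third claim follows from $e^{\lambda X}\le1+\lambda X+\lambda^2X^2e^{|X|}$ and the independence of the pairs. ∎

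Say that the scores have *strength* $\Psi$ if, with probability at least $1-2e^{-c\Psi}$,
$$G\ge c\Psi\qquad\text{and}\qquad V\le CG. \tag{6}$$

**Lemma 2.** *In either case of Theorem 1, if $\Phi(h)\ge1$, the scores (1) are bounded by $2$ and have strength $\Phi(h)$.*

*Proof.* Write $\Phi_l=\Phi_l(h)$. The *tail* of a lower window is $(-\infty,Z_{(2k)}]$. For this window put
$$Y=\nu H(Z_{(2k)}),\qquad\rho=1-H(Z_{(k)})/H(Z_{(2k)}).$$
Upper windows are treated symmetrically throughout. By standard properties of uniform order statistics, $Y/\nu\sim\mathrm{Beta}(2k,\nu+1-2k)$ and $\rho\sim\mathrm{Beta}(k,k)$ are independent, and $\rho Y/\nu\sim\mathrm{Beta}(k,\nu+1-k)$. Hence
$$\mathbb P(\rho<t)\le(4t)^k,\qquad\mathbb P(\rho Y<tk)\le(et)^k,\qquad\mathbb Ee^{Y/2}\le4^k,\qquad\mathbb EY^{-1}\le1. \tag{7}$$
The first two are union bounds over $k$-subsets. The third holds because the moments of $Y$ are at most those of a $\mathrm{Gamma}(2k)$ variable.

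Each term of (1) is bounded by its weight and vanishes outside its tail. Any set of kept weights has sum at most $2$, and at most three times its largest member. Thus
$$|\psi_l|\le2,\qquad\psi_l^2\le9\sum_{\rm kept}\omega^2\mathbf 1_{\rm tail},\qquad h\psi_l'=\sum_{\rm kept}\omega^2\mathbf 1_W.$$
With $\delta=1/100$, this gives
$$G_l\ge\sum_{\rm kept}\omega^2\rho Y,\qquad V_l\le10\sum_{\rm kept}\omega^2Y\le\frac{10G_l}{\delta}+10B_l,\qquad B_l:=\sum_{{\rm kept},\ \rho<\delta}\omega^2Y .$$
The nodes are independent. By Markov's inequality it therefore suffices to prove
$$\mathbb Ee^{-G_l}\le e^{-c\Phi_l},\qquad\mathbb Ee^{B_l/8}\le1+C(\Phi_l+1/m). \tag{8}$$

*Step 1: lengths of windows.* Put $u=k/\nu$. Call a lower window *typical* if $H(Z_{(k)})\ge u/4$ and $H(Z_{(2k)})\le3u$. By binomial tail bounds, this fails with probability at most $\pi_k=(e/4)^k+e^{-k/6}$.

Since $\mathbb P(\zeta\le Ch)\ge3/4$, the point $t_1=H^{-1}(3u)$ is at most $Q(4u)+Ch$. Let $t_0=\min\{t_1,Q(u/8)\}$. For $a,\lambda\ge0$, comparison with the Laplace density gives
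$$\mathbb P(\zeta\le-a-\lambda h)\le Ce^{-\lambda}\,\mathbb P(\zeta\le-a).$$
Splitting according to whether $\epsilon<t_0$, we obtain
$$H(t_0-\lambda h)\le u/8+Ce^{-\lambda}H(t_0)\le u/4$$
for a large constant $\lambda$. A typical window therefore has
$$|W|\le t_1-t_0+(\lambda+1)h\le C(h+\Delta_k^-).$$

*Step 2: the first bound in (8).* For every $x>0$, the indices of all windows with $k\le x$ sum to at most $4x$. So the windows with $k\ge\Phi_l/8$ contribute at least half of $\Phi_l$.

Let $j=\max(3,c_1\Phi_l)$, where $c_1\le1/8$ is chosen below. By Markov's inequality, with probability at least $1-\pi_j/0.99$, typical windows supply at least one percent of that contribution. Step 1 then gives $\sum_{\rm all}k\omega^2\ge c\Phi_l$. Within a weight class, the sum of $k\omega^2$ is at most 16 times the term of the kept window. Hence
$$\sum_{\rm kept}k\omega^2\ge c_2\Phi_l$$
for a constant $c_2\le1$ that does not depend on $c_1$.

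Take $c_1=c_2/8$. The kept windows with $k\ge j$ then contribute at least $c_2\Phi_l/2$ to this sum. By (7), all windows with $k\ge j$ have $\rho Y\ge\delta k$, except with probability at most $3(e\delta)^j$. Therefore $G_l\ge c_3\Phi_l$, except with probability at most
$$\pi_j/0.99+3(e\delta)^j\le0.98^j.$$
The last inequality holds at $j=3$, and the ratio of its left side to its right side decreases in $j$. Consequently
$$\mathbb Ee^{-G_l}\le0.98^j+(1-0.98^j)e^{-c_3\Phi_l}\le e^{-c\Phi_l}.$$
For bounded $\Phi_l$, the final step uses $1-0.98^j\ge0.05$. For large $\Phi_l$, both terms decay exponentially.

*Step 3: the second bound in (8).* List the terms of $B_l$ in increasing order of $Y$. Since $\sum_{\rm kept}\omega^2\le4/3$, the partial sum ending at a given window is at most $4Y/3$. Telescoping gives
$$e^{B_l/8}-1\le\sum_{\rm all}\omega^2Ye^{Y/6}\mathbf 1\{\rho<\delta\}. \tag{9}$$
By $\omega\le1$ and (7), the right side has expectation at most $C\sum_{k\ge k_0}(16\delta)^k\le Ce^{-k_0}$. This settles case (b), and also case (a) when $\Phi_l\ge1/2$.

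Now consider case (a) with $\Phi_l<1/2$. Then $h<\Delta_k^\pm$ for all $k$, so $kh^2/(\Delta_k^\pm)^2\le4\Phi_l$. The comparison of gaps and local scales in Appendix A gives
$$h\nu f(Q(u))\le C\sqrt{\Phi_l\,\nu\min(u,1-u)}\qquad(1/n\le u\le1-1/n).$$
Outside this range, (ii) gives $h\nu f\le C\sqrt{\Phi_l}$. Thus $h\nu f\le C\sqrt{\Phi_l}\,(1+\nu F)$ almost everywhere.

This inequality is linear in the law, so it survives convolution with the law of $\zeta$:
$$h\nu H'\le C\sqrt{\Phi_l}\,(1+\nu H).$$
Integrating from $Z_{(k)}$ to $Z_{(2k)}$ yields $h\rho Y\le C\sqrt{\Phi_l}\,(1+Y)|W|$. Therefore
$$\omega^2Ye^{Y/6}\le C\Phi_l\,\rho^{-2}(Y^{-1}+e^{Y/2}).$$
For $k\ge3$, integration by parts and (7) give $\mathbb E[\rho^{-2};\rho<\delta]\le3\delta^{-2}(4\delta)^k$. The right side of (9) then has expectation at most $C\Phi_l\sum_k(16\delta)^k\le C\Phi_l$. ∎

**Lemma 3.** *Let $\eta$ be sufficiently small and then $C_0$ sufficiently large. Suppose that at bandwidth $h=h_t$, for every fixed $\boldsymbol\beta$ within $h$ of $\boldsymbol\beta^*$, the scores are bounded by $2$ and have strength $\Psi\ge C_0d$. Outside an event of probability at most $\kappa e^{-3d}$,*
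$$\|\boldsymbol\beta_t-\boldsymbol\beta^*\|\le h_t\quad\Longrightarrow\quad\|\boldsymbol\beta_{t+1}-\boldsymbol\beta^*\|\le h_{t+1}.$$

*Proof.* Fix $\boldsymbol\beta$ with $h/2\le\|\mathbf w\|\le h$, and condition on reference samples satisfying (6). By Lemma 1 and Chernoff's bound, $\langle\mathbf S,\mathbf w\rangle\ge cG\|\mathbf w\|$ except with probability $e^{-cG}$. Similarly, for a fixed unit vector $\mathbf u$, $\langle\mathbf S,\mathbf u\rangle\le CG$ except with probability $e^{-G}$.

Apply the latter bound on $1/2$-nets of the unit spheres of all coordinate subspaces of dimension $\min(2q,p)$. These nets have at most $e^{C_\kappa d}$ points in total, where $C_\kappa$ depends only on $\kappa$. Except with probability $e^{C_\kappa d-c\Psi}$, we obtain
$$\langle\mathbf S,\mathbf w\rangle\ge\gamma\|\mathbf w\|\max_{|J|\le2q}\|\mathbf S_J\|>0, \tag{10}$$
where $\gamma\in(0,1]$ does not depend on $\eta$. Take $\eta\le\gamma/4$.

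The iterate $\boldsymbol\beta_t$ is $q$-sparse, with entries in $(\kappa h/\sqrt q)\mathbb Z$. By a volume comparison, at most $\binom pq(C/\kappa)^q\le e^{C_\kappa d}$ such vectors lie within $h$ of $\boldsymbol\beta^*$. For large $C_0$, a union bound shows that (10) holds for all those with $\|\mathbf w\|\ge h/2$, except with probability $\kappa e^{-3d}$. We may therefore take $\boldsymbol\beta=\boldsymbol\beta_t$.

Suppose that $\|\mathbf w\|\ge h/2$. Outside the set $J$ of Algorithm 1, $\mathbf w$ has at most $s$ nonzero entries and $|S_j|\le\|\mathbf S_J\|/\sqrt q$. Either $q=p$ or $\sqrt{s/q}\le\gamma/2$, so
$$\langle\mathbf S_J,\mathbf w\rangle\ge(\gamma/2)\|\mathbf w\|\|\mathbf S_J\|.$$
It follows that
$$\|\mathbf v-\boldsymbol\beta^*\|^2\le h^2(1-\eta\gamma/2+\eta^2)\le h^2(1-\eta^2),$$
and hence $\|\mathbf v-\boldsymbol\beta^*\|\le(1-4\kappa)h$. If $\|\mathbf w\|<h/2$, this last bound follows from the triangle inequality.

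If $q<p$, thresholding discards at most $s$ entries of $\mathbf v$ on $\operatorname{supp}(\boldsymbol\beta^*)$. Each is no larger in magnitude than any of the at least $q-s$ entries retained outside that support. Thresholding therefore multiplies the error by at most $1+\sqrt{s/(q-s)}\le1+\kappa$. Rounding adds at most $\kappa h$. The final error is at most $(1-2\kappa)h\le h_{t+1}$. ∎

*Proof of Theorem 1.* At most $\kappa^{-1}\log(eR/r)$ iterations have $h_t\ge r$, and each of these has $\Phi(h_t)\ge C_0d$. By Lemmas 2 and 3, with the stated probability there is $t_0\le T$ such that $\|\boldsymbol\beta_{t_0}-\boldsymbol\beta^*\|\le h_{t_0}\le r$.

Because $\boldsymbol\beta_t$ is $q$-sparse, thresholding moves $\mathbf v$ by at most $\|\mathbf v-\boldsymbol\beta_t\|\le\eta h_t$. Every iteration thus moves the iterate by at most $(2\eta+\kappa)h_t\le h_t$. The total movement after $t_0$ is at most $r/\kappa$. ∎

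### C. Proof of Theorem 2

We use two standard facts.

*Fano's inequality.* By the Varshamov–Gilbert bound, there are $M\ge2$ unit vectors that are $s$-sparse and separated by a universal constant, with $\log M\ge cd$. Let $\boldsymbol\beta^*$ be $r$ times a uniformly chosen one. Identifying it with probability at least $3/4$ requires mutual information at least $\mathrm{KL}\{\mathrm{Ber}(3/4)\,\|\,\mathrm{Ber}(1/M)\}\ge c\log M$. So, for a small universal constant $c_F$,
$$I(\boldsymbol\beta^*;\text{data})\le c_Fd\quad\Longrightarrow\quad\mathbb P\{\|\hat{\boldsymbol\beta}-\boldsymbol\beta^*\|\ge cr\}\ge1/4. \tag{11}$$

*An entropy inequality.* Let $\mathbf U$ have a compactly supported density with finite Fisher information matrix at most $\Gamma^{-1}$. Let $\mathbf U'$ be an independent Gaussian vector with covariance $\Gamma'$. The Fisher information inequality (Stam, 1959; Zamir, 1998) states that $\mathbf U+\mathbf U'$ has Fisher matrix at most $(\Gamma+\Gamma')^{-1}$. Let $\mathbf g$ be an independent standard Gaussian vector, and let $\mathsf H$ denote differential entropy. De Bruijn's identity states that the derivative in $t$ of $\mathsf H(\mathbf U+\mathbf U'+\sqrt t\,\mathbf g)$ is half the trace of the Fisher matrix. Integrating it gives
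$$\mathsf H(\mathbf U+\mathbf U'+r\mathbf g)-\mathsf H(\mathbf U+\mathbf U')\le\tfrac12\log\det\{\mathbf I+r^2(\Gamma+\Gamma')^{-1}\}. \tag{12}$$

*Step 1: revealing approximate quantile levels.* Give the intercepts independent $\mathcal N(0,\tau^2)$ priors. With each observation, reveal the label
$$L_i=\operatorname{logit}F(\epsilon_i)+\upsilon_i,$$
where the $\upsilon_i$ are independent with density $\chi(t)=\cos^2(\pi t/2)$ on $[-1,1]$.

Given $L_i=a$, the error has a compactly supported density proportional to $f(t)\chi\{a-\operatorname{logit}F(t)\}$. By (i), its score is at most $(A+|\chi'/\chi|)/\sigma(F(t))$ in absolute value. On this support $\sigma(F(t))$ varies by a bounded factor. The conditional density of $\upsilon_i$ is at most $e^2\chi$, and $\int\chi'^2/\chi<\infty$. The conditional Fisher information is therefore at most $\delta_i^{-2}$, for a function $\delta_i$ of $L_i$ with $\delta_i\asymp\sigma(F(\epsilon_i))$.

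For each value of $\boldsymbol\beta^*$, the vector $(\mathbf x_{li}^\top\boldsymbol\beta^*)_i$ has the law of $r\mathbf g$. Condition on the labels. Subadditivity of entropy, and dropping the conditioning on the covariates, bound the mutual information by a sum over nodes of the left side of (12). Here $\Gamma=\operatorname{diag}(\delta_i^2)$ and $\Gamma'=\tau^2\mathbf 1\mathbf 1^\top$.

*Step 2: the intercept absorbs the best observation.* As $\tau\to\infty$, the determinant in (12) decreases to
$$\prod_i\Big(1+\frac{r^2}{\delta_i^2}\Big)\cdot\frac{\sum_i(\delta_i^2+r^2)^{-1}}{\sum_i\delta_i^{-2}} .$$
Number the observations so that $\delta_1$ is smallest. The factor $i=1$, multiplied by the last ratio, equals
$$\frac{1+\sum_{i\ge2}(\delta_1^2+r^2)/(\delta_i^2+r^2)}{1+\sum_{i\ge2}\delta_1^2/\delta_i^2}\le1+\sum_{i\ge2}\frac{r^2}{\delta_i^2}\le\prod_{i\ge2}\Big(1+\frac{r^2}{\delta_i^2}\Big).$$

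Put $\ell(t)=\log(1+r^2/t^2)$, and let $U_i=F(\epsilon_i)$, which are uniform. The bound at $\tau=0$ is integrable by (4), so we may pass to the limit under the expectation. A sum minus its largest term is nondecreasing in each term. In the limit, node $l$ therefore contributes at most
$$C\,\mathbb E\Big[\sum_i\ell(\sigma(U_i))-\max_i\ell(\sigma(U_i))\Big]. \tag{13}$$

The observations with $U_i\in[1/n,1-1/n]$ contribute to this expectation at most
$$\Lambda_l=n\int_{1/n}^{1-1/n}\ell(\sigma(u))\,\mathrm du .$$
Let $\mathsf N(t)$ count the other observations with $\sigma(U_i)\le t$, and let $b_l=\min\{\sigma(1/n),\sigma(1-1/n)\}$. By (4), $\mathbb E\mathsf N(t)\le\min(2,Ct/b_l)$. As $\mathsf N(t)$ is binomial,
$$\mathbb E(\mathsf N(t)-1)_+\le\{\mathbb E\mathsf N(t)\}^2\le C\min(1,t^2/b_l^2).$$
The expected sum over these observations, less its largest term, is thus
$$\int_0^\infty\mathbb E(\mathsf N(t)-1)_+\,|\ell'(t)|\,\mathrm dt\le C\phi(r/b_l),\qquad\phi(x)=x^2\log(1+x^{-2})+\log(1+x^2).$$
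Hence (13) is at most $C\{\Lambda_l+\phi(r/b_l)\}$.

*Step 3: summing over nodes.* Put $r=\lambda r_*$ with $\lambda\le1$, and write $\Phi_l=\Phi_l(r_*)$. By continuity, $\sum_l\Phi_l=C_0d$. Assumption 3 gives $\sigma(1/2)\ge r_*$.

Suppose that $\sigma(u)\le r_*$ for some $u\in[1/n,1/2]$, and let $v$ be the largest such point. Then $\sigma(v)=r_*$, so (3) gives $nv\le C\Phi_l$. By (4),
$$n\int_{1/n}^v\ell(\sigma(u))\,\mathrm du\le n\int_0^\infty\log(1+A^2\lambda^2v^2/u^2)\,\mathrm du=\pi A\lambda nv .$$
The upper half is symmetric. On the remaining set, $\sigma>r_*$ and $\ell(\sigma)\le\lambda^2r_*^2/\sigma^2$. Using (3) again,
$$\Lambda_l\le C\lambda\Phi_l. \tag{14}$$

Let $x_l=r_*/b_l$. If $x_l>1$, a point $v$ as above exists on the side attaining $b_l$, and (4) gives $x_l\le Anv\le C\Phi_l$. Since $\phi(x)\le2x$, these nodes contribute at most $C\lambda d$ to $\sum_l\phi(\lambda x_l)$.

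If $x_l\le1$, then (3) gives $x_l^2\le C\Phi_l$. We have $\phi(x)\le2x^2\log(e+x^{-2})$, and $y\mapsto y\log(e+1/y)$ is increasing and concave. By Jensen's inequality, these nodes contribute at most $C\lambda^2d\log\{e+m/(\lambda^2d)\}$. Altogether,
$$\limsup_{\tau\to\infty}I(\boldsymbol\beta^*;\text{data})\le Cd\,\{\lambda+\lambda^2\log(e+m/d)\}.$$
Take $\lambda=c/\sqrt{\log(e+m/d)}$ and $\tau$ large. Then (11) proves (a).

For (b), keep $Q_l$ on $[1/n,1-1/n]$ and extend it linearly in $\operatorname{logit}u$ with matching slopes. The new law has logistic tails and satisfies Assumption 2. Its local scale $\tilde\sigma$ is constant on each tail. Step 1 with $\tau=0$ bounds the contribution of node $l$ by
$$Cn\int_0^1\ell(\tilde\sigma(u))\,\mathrm du\le C\Lambda_l.$$
By (14), a small constant $\lambda$ now suffices. ∎

### D. Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3(a).* Independently at each node, let
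$$[\alpha,\alpha+\theta]=[-a/n,\ 1+b/n],$$
where $(a,b)\in[0,1]^2$ has prior density proportional to $\theta^n(1-a)(1-b)$. Integrating out $(a,b)$ shows that $\mathbf U=(\alpha+\epsilon_i)_{i\le n}$ has density proportional to $\varphi^2$, where
$$\varphi(\mathbf u)=\big\{1-n(\min_iu_i)_-\big\}_+\,\big\{1-n(\max_iu_i-1)_+\big\}_+ .$$
This Lipschitz function equals $1$ on $[0,1]^n$ and vanishes outside a cube of volume $(1+2/n)^n\le e^2$. It satisfies $\|\nabla\varphi\|^2\le2n^2$ almost everywhere. The trace of the Fisher matrix of $\mathbf U$ is therefore
$$4\int\|\nabla\varphi\|^2\Big/\int\varphi^2\le8e^2n^2.$$
By (12) with $\Gamma'=0$ and $\log\det(\mathbf I+\mathbf M)\le\operatorname{tr}\mathbf M$, the mutual information is at most $4e^2mn^2r^2$. Apply (11) with $r=cr^\circ$. ∎

*Proof of Theorem 3(b).* Let $c_4$ be a small constant. While $\nu h>c_4$, run Algorithm 1 unchanged with $k_0=3$. The windows with $k=3$ give $\Phi(h)\ge cm\ge C_0d$, so Lemmas 2 and 3 apply. Once $\nu h\le c_4$, replace (1) by
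$$\psi_l(t)=\frac{h}{h+(Z_{(1)}+\theta_l-t)_+}.$$
This score is nondecreasing, Lipschitz and bounded by $1$, and it leaves (2) shift invariant. We claim that it has strength
$$\Psi(h)=m\nu^2h^2\log\{1/(\nu h)\}.$$

Use the normalization of Appendix B and write $a=Z_{(1)}$. The density $H'$ lies between $c$ and $1$ on $[0,\theta]$, and is at most $Ce^{-y/h}$ at distance $y$ from this interval. Moreover $h\psi_l'=\psi_l^2$ to the left of $a+\theta$, and $\psi_l'=0$ to the right. Direct integration gives
$$V_l\le C\nu h\Big\{\frac h{h+a_+}+\frac{a_-}h\Big\},\qquad G_l\ge\frac{c\nu h^2}{a}\quad\text{if }h\le a\le1/\nu .$$
For the part of the integral beyond $\theta$, we used $h+a_+\le\{h+(a-y)_+\}(1+y/h)$.

The density of $a$ is $\nu H'(1-H)^{\nu-1}$. It is at most $C\nu e^{-a_-/h}$ everywhere and at least $c\nu$ on $[h,1/\nu]$. For small $c_4$ we also have $e^{V_l}\le Ce^{a_-/(2h)}$. Integrate over $a$, using $V_l\le C\nu^2h^2$ on $\{a>1/\nu\}$. This gives
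$$\mathbb E\min(1,G_l)\ge c\Psi/m,\qquad\mathbb E(e^{V_l}-1)\le C\Psi/m .$$
By independence and Chernoff's bound, $G\ge c\Psi$ and $V\le C\Psi$ with probability at least $1-2e^{-c\Psi}$. This proves the claim.

Let $r'=C_1\nu^{-1}\sqrt{d/\{m\log(m/d)\}}$. Choose $C_1$ large, and then require $m/d$ to exceed a large constant. Then $1/N\le r'\le c_4/\nu$, and $\Psi(h)\ge C_0d$ for $r'\le h\le c_4/\nu$. Lemma 3, with $\eta$ and $C_0$ chosen to serve both scores, applies at every $h_t\ge r'$. The proof of Theorem 1 now gives the result once $h_T\le r'$. ∎

This logarithmic gain has the same origin as the classical $\sqrt{m\log m}$ rate for a density that vanishes linearly at a known endpoint (Woodroofe, 1972). Here that density belongs to the range of a node's errors.

*Proof of Corollary 1.* Under Assumption 3, (3) and (4) give $\Phi(h)\le CNh$, with $C$ depending only on $A$. Since $C_0$ is large, $r_*\ge1/N\ge h_T$. Theorem 1 then has failure probability at most $e^{-2d}<1/5$, so $\operatorname{err}(\boldsymbol\beta_T,\mathbf F)\le Cr_*$. Theorem 2(a) gives $\operatorname{err}^*(\mathbf F)\ge cr_*/\sqrt{\log(e+m/d)}$. This proves the upper bound.

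Because $N\ge Cd$, all networks of uniform laws with widths in $[1,2]$ belong to $\mathcal F$. If $m\ge Cd$, Theorem 3 gives the lower bound. Otherwise the logarithm is bounded, and the ratio is at least $1$ by definition. ∎

## References

Baraud, Y., Birgé, L. and Sart, M. (2017). A new method for estimation and model selection: ρ-estimation. *Invent. Math.* 207.

Compton, S. and Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

Compton, S. and Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

Csörgő, M. and Révész, P. (1978). Strong approximations of the quantile process. *Ann. Statist.* 6.

Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O. and Roth, A. (2015). Generalization in adaptive data analysis and holdout reuse. *NeurIPS*.

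Jaeckel, L. A. (1972). Estimating regression coefficients by minimizing the dispersion of the residuals. *Ann. Math. Statist.* 43.

Jain, P., Tewari, A. and Kar, P. (2014). On iterative hard thresholding methods for high-dimensional M-estimation. *NeurIPS*.

Kao, Y.-C., Xu, M. and Zhang, C.-H. (2024). Choosing the $p$ in $L_p$ loss: adaptive rates for symmetric mean estimation. *COLT*.

Li, C., Zhao, T. and Yuan, X. (2026). Distributed convolutional rank regression over decentralized networks. arXiv:2607.23639.

Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16.

Shi, W., Ling, Q., Yuan, K., Wu, G. and Yin, W. (2014). On the linear convergence of the ADMM in decentralized consensus optimization. *IEEE Trans. Signal Process.* 62.

Stam, A. J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Inform. Control* 2.

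Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.* 3.

Tu, J., Wu, S., Zhang, Y. and Zhou, W.-X. (2026). Generalized rank regression. arXiv:2605.23318.

van Eeden, C. (1970). Efficiency-robust estimation of location. *Ann. Math. Statist.* 41.

Wang, Q. and Gao, C. (2026). Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.

Woodroofe, M. (1972). Maximum likelihood estimation of a translation parameter of a truncated distribution. *Ann. Math. Statist.* 43.

Yang, C., Shi, J. and Zhu, Z. (2026). Decentralized sparse quantile regression. arXiv:2611.04612.

Yi, Y. and Neykov, M. (2021). Non-asymptotic bounds for the $\ell_\infty$ estimator in linear regression with uniform noise. arXiv:2108.07630.

Zamir, R. (1998). A proof of the Fisher information inequality via a data processing argument. *IEEE Trans. Inform. Theory* 44.

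Zhang, W., Zhu, L. and Yang, S. (2026). Distributed convoluted rank regression for non-shareable data under non-additive losses. arXiv:2602.04594.

Zhou, L., Wang, B. and Zou, H. (2024). Sparse convoluted rank regression in high dimensions. *J. Amer. Statist. Assoc.* 119.
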